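# Short Proofs of Privacy and Structure Preservation for Random Matrix Graph Publishing

Claude

*Autonomous unpublished manuscript*

## Abstract

A social network can be published by multiplying its adjacency matrix by a thin Gaussian matrix and adding Gaussian noise. Ahmed, Jin and Liu stated two guarantees for this mechanism: it is differentially private, and it preserves the top $k$ eigenvectors. Their analysis rests on five quoted lemmas.

We give short proofs that use none of these lemmas, only linear algebra, elementary inequalities and the moments of a $\chi^2$ variable. The privacy theorem is proved as stated, and in fact with less noise. The eigenvector theorem needs one correction: the two sets of vectors must be compared after an orthogonal change of basis. We show that it is false otherwise. With this correction, we prove it with the original hypotheses, error bound and success probability. We also bound the squared distance between the spectral projectors, which is the quantity the original argument estimates, by half of the original bound.

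## 1 Introduction

### 1.1 Background and Motivation

Community detection and influence ranking often use a graph only through the leading eigenspace of its adjacency matrix $A$. Ahmed, Jin and Liu [1] therefore proposed to release the $n\times m$ matrix $\widehat A=AP+Q$, where $P$ and $Q$ are Gaussian and $m\ll n$. Since the output is itself Gaussian, one can hope to analyze it by direct computation.

### 1.2 Problem Statement

We seek self-contained proofs of both theorems of [1]. The first gives a noise level at which $\widehat A$ is $(\epsilon,\delta)$-differentially private. The second bounds the error in the top $k$ eigenvectors by a noise term plus a term measuring the rest of the spectrum.

### 1.3 Limitations of Prior Art

The privacy proof in [1] combines a theorem on the Gaussian mechanism [2], a $\chi^2$ tail inequality and a union bound over all rows of $P$. It uses the condition $m\ge4\ln(n/\delta)$, which the theorem does not assume.

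The eigenvector proof passes from $A$ to $AP$ by a low rank approximation theorem of Sarlós [3]. It then passes from $AP$ to $\widehat A$ by the Davis–Kahan theorem and a matrix concentration inequality. The argument has gaps. In particular, it treats the singular values of $AP$ as the eigenvalues of $A$. It also bounds the distance between individual vectors by the distance between their spans, which is not possible when $k\ge2$.

### 1.4 Proposed Approach

We treat the projection and the noise together. For privacy, we compute one exponential moment of the privacy loss over both $P$ and $Q$.

For utility, we write $\widehat A$ in the eigenbasis of $A$, where its rows are independent Gaussian vectors. Let $X$ consist of the first $k$ rows and $Y$ of the others. The definition of singular vectors shows that the subspace error is at most $\|Y\|/s_k(X)$, where $s_k$ denotes the $k$th largest singular value. A single averaging lemma then controls both the numerator and the denominator.

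### 1.5 Key Contributions

First, we prove the privacy theorem for every $m\ge1$, with a noise level independent of $n$. Second, we prove the corrected eigenvector theorem without low rank approximation theory, perturbation theorems, covering nets or quoted concentration bounds. Third, we exhibit a family of graphs showing that the correction is necessary.

## 2 Related Work

### 2.1 Differential Privacy

Kenthapadi et al. [2] introduced this mechanism for estimating distances. They calibrate the noise to the longest row of $P$, as does the later Gaussian projection analysis of Li and Li [4]. Bounding an exponential moment of the privacy loss is the method of Abadi et al. [5] and Mironov [6]. Our passage from that moment to $(\epsilon,\delta)$-privacy is a weak form of a conversion of Canonne, Kamath and Steinke [7], and we reprove it in one line.

The closest analysis in spirit is that of Lev et al. [8]. They compute Rényi divergences for noisy Gaussian sketches when one of the records being mixed is removed. That neighbor relation differs from the change of one edge considered here.

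### 2.2 Eigenvector Approximation

Splitting a Gaussian sketch along the spectral decomposition of the input is standard; see Halko, Martinsson and Tropp [9]. Saibaba [10] uses this splitting to bound canonical angles for a noiseless algorithm that reads the input again before truncating. Our inequality (4) is an elementary case of the residual argument behind Wedin's theorem [11]. Cai and Zhang [12] give finer bounds in terms of the same two blocks, under a separation condition.

Testing a matrix against a random vector goes back at least to Dixon [13]. Sankar, Spielman and Teng [14] apply it to the inverse of a Gaussian matrix, together with the distance from one row to the span of the others. Lemma 3.1 is a high moment version of their device. Its ratio of Gaussian moments is familiar from the theory of $p$-summing norms [15].

These techniques are therefore known. Our contribution is to combine them into a short and complete analysis of the mechanism of [1].

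## 3 Differentially Private Graph Publishing by Random Matrix

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected graph, and let $\sigma>0$.

> **Algorithm 1** ([1]): $\widehat A=\texttt{Publish}(A,m,\sigma^2)$
>
> 1. Draw $P\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,1/m)$ entries.
> 2. Independently, draw $Q\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,\sigma^2)$ entries.
> 3. Release $\widehat A=AP+Q$.

### 3.1 Theoretical Analysis

We state the two guarantees and then prove them in order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable $Z$, we write $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$.

For a positive integer $p$, integration against the $\chi^2$ density gives

$$
\mathbb E(\chi^2_\nu)^p=\prod_{j=0}^{p-1}(\nu+2j),\qquad
\mathbb E(\chi^2_\nu)^{-p}=\prod_{j=1}^{p}\frac1{\nu-2j},\qquad
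\mathbb E e^{a\chi^2_\nu}=(1-2a)^{-\nu/2}.
$$

The second formula requires $\nu>2p$, and the third requires $a<1/2$. Applying the AM–GM inequality to the first product, and bounding each factor of the second by the last one, we get

$$
\|\chi^2_\nu\|_{L^p}\le \nu+p-1,\qquad \|1/\chi^2_\nu\|_{L^p}\le\frac1{\nu-2p}. \tag{1}
$$

#### 3.1.1 Theoretical Guarantee on Differential Privacy

Two binary matrices are *neighbors* if they differ in one entry, as in [1], or in one symmetric pair of entries, as happens when an undirected edge changes.

**Definition 3.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(\mathcal A(A)\in D)\le e^\epsilon\Pr(\mathcal A(A')\in D)+\delta$$
for all neighbors $A,A'$ and all measurable sets $D$.

**Theorem 1.** *Let $\epsilon>0$, $0<\delta<1/2$ and $m\ge1$. Algorithm 1 is $(\epsilon,\delta)$-differentially private whenever*

$$
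\sigma\ge\frac1\epsilon\sqrt{8\Big(\epsilon+\ln\frac1{2\delta}\Big)\ln\frac2\delta}.
$$

*This remains true if $P$ is released along with $\widehat A$.*

Theorem 1 of [1] has $10$ in place of $8$, and $\ln(n/\delta)$ with $n\ge2$ in place of $\ln(2/\delta)$. It follows immediately.

#### 3.1.2 Theoretical Guarantee on Eigenvector Approximation

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Since $\widehat A$ is rectangular, its top "eigenvectors" $\tilde u_1,\dots,\tilde u_k$ are its leading left singular vectors. Put

$$
U=(u_1,\dots,u_k),\quad \widetilde U=(\tilde u_1,\dots,\tilde u_k),\quad
\gamma=\lambda_k-\lambda_{k+1},\quad \tau=\sum_{i>k}\lambda_i^2 .
$$

The error bound of [1] is

$$
B=\frac{16\sigma^2n}{\gamma^2}+\frac{32\tau}{\lambda_k^2},
$$

which we read as $+\infty$ if $\lambda_k=0$.

**Theorem 2.** *Let $c=20$. Suppose that (i) $m\ge c(k+k\ln k)$, (ii) $n\ge4(m+1)\ln(12m)$ and (iii) $\gamma\ge2\sigma\sqrt{2n}$. With probability at least $1/2$,*

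$$
\|UU^\top-\widetilde U\widetilde U^\top\|^2\le B/2,
$$

*and there is an orthogonal $k\times k$ matrix $R$ such that*

$$
\max_{1\le i\le k}|u_i-\widetilde URe_i|^2\le\|U-\widetilde UR\|^2\le B .
$$

These are the hypotheses of [1], where $c$ is a universal constant with no numerical value given. The conclusion printed there omits $R$. For $k=1$, the matrix $R$ is just the unavoidable choice of sign. For $k=2$, Section 4 shows that the printed conclusion is false for every $c$, even with the best signs.

The matrix $R$ affects neither application in [1]. Spectral clustering uses the distances between rows of $\widetilde U$, and principal component centrality uses the row norms of $A\widetilde U$. Both are unchanged when $\widetilde U$ is replaced by $\widetilde UR$.

#### 3.1.3 Proof of Theorem 1

Put $\ell=\ln\frac1{2\delta}>0$ and $t=\min\{\epsilon^{-1}\ln(2/\delta),\ 3+\ell/\epsilon\}$. Then

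$$
t(t+1)\le\frac{\ln(2/\delta)}{\epsilon}\cdot\frac{4(\epsilon+\ell)}{\epsilon}\le\frac{\sigma^2}2,
\qquad (1+t)e^{t\epsilon}\ge\frac2\delta. \tag{2}
$$

The last inequality holds because either $e^{t\epsilon}=2/\delta$, or else $1+t\ge4$ and $e^{t\epsilon}\ge e^\ell$.

Fix neighbors $A,A'$ and let $W=(A-A')P$. Up to sign, the nonzero rows of $W$ are $r\le2$ distinct rows of $P$, so $m\|W\|_F^2\sim\chi^2_{rm}$. Let $f,f'$ be the densities of $(P,\widehat A)$ on the two inputs. On input $A$, the privacy loss is

$$
L=\ln\frac{f}{f'}(P,\widehat A)=\frac{\|Q+W\|_F^2-\|Q\|_F^2}{2\sigma^2}.
$$

Given $P$, it is Gaussian with variance $\|W\|_F^2/\sigma^2$ and mean half of that. By (2) and Bernoulli's inequality,

$$
\mathbb Ee^{tL}=\mathbb E\exp\Big(\frac{t(t+1)}{2\sigma^2}\|W\|_F^2\Big)
\le\Big(1-\frac1{2m}\Big)^{-m}\le2 .
$$

For $z>0$, convexity gives $z^{-t}\ge1+t(1-z)\ge(1+t)(1-z)$. Taking $z=e^{\epsilon-L}$, we obtain for every measurable $D$

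$$
\int_D(f-e^\epsilon f')=\mathbb E\big[\mathbf 1_D\,(1-e^{\epsilon-L})\big]
\le\frac{\mathbb Ee^{tL}}{(1+t)e^{t\epsilon}}\le\delta .
$$

This proves privacy for the pair $(P,\widehat A)$, and hence for $\widehat A$. ∎

#### 3.1.4 Proof of Theorem 2

**Reduction to one ratio.** Let $U_\perp=(u_{k+1},\dots,u_n)$, and complete $\widetilde U$ to an orthogonal matrix $(\widetilde U,\widetilde U_\perp)$. Define $\theta\in[0,\pi/2]$ by $\cos\theta=s_k(U^\top\widetilde U)$. By Pythagoras, $\|U_\perp^\top\widetilde U\|=\|U^\top\widetilde U_\perp\|=\sin\theta$. We recall two standard facts:

$$
\|UU^\top-\widetilde U\widetilde U^\top\|=\sin\theta,\qquad
\min_{R\text{ orthogonal}}\|U-\widetilde UR\|^2\le2\sin^2\theta. \tag{3}
$$

For the first, multiply the difference by $(U,U_\perp)^\top$ on the left and by $(\widetilde U,\widetilde U_\perp)$ on the right. Only the off-diagonal blocks $U^\top\widetilde U_\perp$ and $-U_\perp^\top\widetilde U$ remain. For the second, use the polar decomposition to choose $R$ with $U^\top\widetilde UR$ positive semidefinite. Then
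$$\|U-\widetilde UR\|^2=\|2I-2U^\top\widetilde UR\|=2(1-\cos\theta)\le2\sin^2\theta.$$

It thus suffices to show that $\sin^2\theta\le B/2$ with probability at least $1/2$. If $\lambda_k\le0$, then $B\ge32$ and there is nothing to prove, so assume $\lambda_k>0$. From (i) and (ii) we use only that $m\ge20k$ and $n\ge16m$.

Let $X=U^\top\widehat A$ and $Y=U_\perp^\top\widehat A$. The singular value decomposition gives $\widehat AV=\widetilde US$, where $V$ has orthonormal columns and $S$ is the diagonal matrix of the top $k$ singular values. Hence $YV=U_\perp^\top\widetilde US$. Also $s_k(\widehat A)\ge s_k(X)$, since $\widehat A^\top\widehat A=X^\top X+Y^\top Y$. Whenever $s_k(X)>0$, it follows that

$$
\sin\theta=\|YVS^{-1}\|\le\frac{\|Y\|}{s_k(X)}. \tag{4}
$$

The following lemma handles both parts of this ratio.

**Lemma 3.1.** *Let $M$ be a random positive semidefinite $d\times d$ matrix, and let $b>0$. If $\|x^\top Mx\|_{L^{2d}}\le b$ for every fixed unit vector $x$, then $\Pr(\|M\|>2b)\le1/4$.*

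*Proof.* Let $g\sim\mathcal N(0,I_d)$ be independent of $M$, and let $v$ be a top unit eigenvector of $M$. Then $\|M\|\langle g,v\rangle^2\le g^\top Mg$. Raise this to the power $2d$ and take expectations, conditioning on $M$ on the left and on $g$ on the right. The result is

$$
\mathbb E\|M\|^{2d}\le C_d\,b^{2d},\qquad
C_d=\frac{\mathbb E(\chi^2_d)^{2d}}{\mathbb E(\chi^2_1)^{2d}}=\prod_{j=0}^{2d-1}\frac{d+2j}{1+2j}.
$$

We have $C_d\le4^{d-1}$, because $C_1=1$, $C_2=128/35$, $C_3=13$ and, for $d\ge2$,

$$
\frac{C_{d+2}}{C_d}=5\prod_{j=1}^4\frac{5d+2j}{4d+2j-1}\le5\Big(\frac43\Big)^4<16 .
$$

Markov's inequality now gives $\Pr(\|M\|>2b)\le C_d/4^d\le1/4$. ∎

By rotation invariance, the rows $u_i^\top\widehat A=\lambda_iu_i^\top P+u_i^\top Q$ are independent, with distributions $\mathcal N\big(0,(\lambda_i^2/m+\sigma^2)I_m\big)$.

**The numerator.** For a fixed unit vector $x\in\mathbb R^m$,

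$$
x^\top Y^\top Yx=\frac1m\sum_{i>k}\lambda_i^2g_i^2+\sigma^2\sum_{i>k}g_i^2,
$$

where the $g_i$ are independent standard Gaussians. By the triangle inequality and (1), the $L^{2m}$ norm of this variable is at most $2\tau+\sigma^2(n+2m)\le2\tau+\frac98\sigma^2n$. Lemma 3.1 shows that, with probability at least $3/4$,

$$
\|Y\|^2\le4\tau+\tfrac94\sigma^2n. \tag{5}
$$

**The denominator.** Write $X=\Delta G$, where $G$ is a $k\times m$ standard Gaussian matrix and $\Delta$ is diagonal with diagonal entries at least $\lambda_k/\sqrt m$. Let $M=(GG^\top)^{-1}$, which exists almost surely.

By rotation invariance, $x^\top Mx$ has the distribution of $M_{11}$ for every unit vector $x$. By the Schur complement formula, $1/M_{11}$ is the squared distance from the first row of $G$ to the span of the other $k-1$ rows. It is therefore distributed as $\chi^2_{m-k+1}$, and (1) gives

$$\|x^\top Mx\|_{L^{2k}}\le\frac1{m-5k}\le\frac4{3m}.$$

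Lemma 3.1 shows that, with probability at least $3/4$,

$$
s_k(X)^2\ge\frac{\lambda_k^2}{m\|M\|}\ge\tfrac38\lambda_k^2. \tag{6}
$$

**Combining the bounds.** With probability at least $1/2$, both (5) and (6) hold. Then (4) gives

$$
\sin^2\theta\le\frac{6\sigma^2n+11\tau}{\lambda_k^2}. \tag{7}
$$

Hypothesis (iii) serves only to compare (7) with $B$. Put $\alpha=\sigma^2n/\gamma^2\le1/8$ and $\beta=\tau/\lambda_k^2$. Since $\gamma\le\lambda_k+\sqrt\tau$, we have $\gamma^2\le\frac43\lambda_k^2+4\tau$. Consequently,

$$
\sin^2\theta\le6\alpha\big(\tfrac43+4\beta\big)+11\beta\le8\alpha+14\beta\le B/2 .
$$

Both conclusions follow from (3). ∎

## 4 Necessity of the Change of Basis

The projection can preserve the leading eigenspace almost perfectly while rotating the vectors inside it. Two cliques of nearly equal size show this.

**Proposition 4.1.** *Let $k=2$ and fix any $m\ge2$. Let the graph be the disjoint union of cliques on $N+2$ and $N+1$ vertices, and let $\sigma^2=o(N)$. Then (ii) and (iii) hold for large $N$, but*

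$$
\Pr\Big(\min_\pm|u_1\pm\tilde u_1|^2\le B\Big)\longrightarrow0\qquad(N\to\infty).
$$

*Proof.* Here $n=2N+3$, $\lambda_1=N+1$, $\lambda_2=N$, and all other eigenvalues equal $-1$. Thus $\gamma=N+1$ and $\tau=2N+1$. So (ii) and (iii) eventually hold, and $B\to0$.

With $X,Y,G$ as above, $X/N$ converges in distribution to $G/\sqrt m$. Moreover, $Y^\top Y/N^2\to0$ in probability, since $\mathbb E\|Y\|_F^2=\tau+\sigma^2m(n-2)=o(N^2)$.

Let $s^2$ be the top eigenvalue of $(X^\top X+Y^\top Y)/N^2$, with unit eigenvector $v$. Then $|u_1^\top\tilde u_1|=|e_1^\top(X/N)v|/s$. This is a continuous function of $(X/N,\,Y^\top Y/N^2)$ wherever the top eigenvalue is simple and positive, which holds almost surely at the limit.

By rotation invariance, the top left singular vector of $G$ is $\pm(\cos\phi,\sin\phi)$ with $\phi$ uniform. Hence

$$
\min_\pm|u_1\pm\tilde u_1|^2=2-2|u_1^\top\tilde u_1|
$$

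converges in distribution to $2-2|\cos\phi|$. This limit has no atom at $0$, while $B\to0$. ∎

Since $m$ is arbitrary, hypothesis (i) can be met for any $c$. The two leading eigenvalues are simple, so no other choice of $u_1,u_2$ avoids the failure. For fixed $\epsilon$ and $\delta$, the example covers both the noise level of Theorem 1 and that of [1].

## 5 Conclusion

The privacy of random matrix graph publishing follows from one exponential moment. Its utility follows from the inequality $\sin\theta\le\|Y\|/s_k(X)$ and two applications of one lemma. These arguments prove the privacy theorem of [1] as stated. They also prove its eigenvector bound, with the same constants, once the bases are aligned, and the two-clique example shows that this alignment cannot be omitted.
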